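# Re-enrollment in Master Protocol Trials under Permuted-Block Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master protocol trials often let participants return for further treatment episodes, and they often assign treatment from stratified permuted-block lists. Wan et al. (2026) proved that five estimators of the per-episode added effect are asymptotically normal when participants are randomized independently. We extend their theorem to episode-specific permuted blocks of fixed or random size. The number of strata is unrestricted, and both the decision to re-enroll and its timing may depend on earlier treatments and outcomes. In this setting the limit law need not be normal. The true variance can also exceed the cluster-robust variance, by a factor with sharp bound $b/(b-1)$ for minimum block size $b$. We prove that the limit is mixed normal and construct a variance estimator that restores asymptotically exact Wald intervals. Mixed normality holds if the greatest common divisors of the block sizes are powers of one prime, or if the probability of re-enrolling is bounded away from one. The variance is not assumed to stabilize. Instead, the polynomial method of circuit complexity shows that its randomness is asymptotically independent of the standardized estimation error.

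**Keywords:** Covariate-adaptive randomization; Mixed normality; Platform trials; Re-randomization designs; Variance estimation.

## 1 Introduction

A master protocol allows several therapies to be studied within one infrastructure (Woodcock and LaVange, 2017). A participant who finishes one comparison is frequently eligible for another, so many such trials permit re-enrollment. Their analysis must then account for repeated observations on the same person.

Randomization can add a second kind of dependence. With permuted blocks, people who arrive close together in a stratum receive negatively correlated assignments. Re-enrollment makes the two kinds interact. The blocks of one episode affect who returns and when, and hence who shares a block in the next episode. Moreover, one extra arrival shifts every later participant on a list, so the dependence has unlimited range.

The SIMPLIFY trial in cystic fibrosis has both features. Participants could enter its two substudies in succession, and treatment was assigned by stratified permuted blocks of varying size (Mayer-Hamblett et al., 2023).

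Blocking is well understood when each person is randomized once. Under independent sampling, ignoring it is typically conservative, and suitable covariate adjustment removes its effect on the limit law (Bugni et al., 2018; Ye et al., 2023; Bannick et al., 2025). For a fixed sequence of responses, negative correlation within blocks can instead inflate the variance by as much as $b/(b-1)$ (Efron, 1971; Matts and Lachin, 1988). For repeated restricted randomization, Jiang et al. (2026) treat complete randomization within cells defined by strata and treatment histories, and Zeng et al. (2026) treat rerandomized switchback experiments with many periods. Neither design forms its blocks from an outcome-dependent order of return.

For re-enrollment, Kahan et al. (2022) studied per-episode estimands. Wan et al. (2026) combined these with the concurrently eligible populations of Qian et al. (2025). Their Theorem 1, our starting point, gives normal limits for five weighting and post-stratification estimators. It requires whole records, including assignments, to be independent across participants, as does the related theory for micro-randomized trials (Cheng et al., 2026). Permuted blocks violate this requirement.

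We obtain three results. First, we extend the theorem of Wan et al. to block randomization, with a mixed normal limit and an explicit random covariance matrix. Second, we estimate that matrix consistently without modeling outcomes, re-enrollment or arrival times. Third, we show that both changes are needed: normality can fail, and cluster-robust intervals can undercover even when the current treatment has no effect.

Section 2 specifies the design and the estimand. Section 3 states the theorems, Section 4 gives an example that can be solved exactly, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Motivating Trial, Setup, and Estimand

### 2.1 The SIMPLIFY trial

SIMPLIFY compared stopping with continuing hypertonic saline in one substudy, and dornase alfa in another. People using both drugs could complete one substudy and then join the other. Randomization within a substudy was stratified by lung function, age, use of one or both drugs, and previous participation in SIMPLIFY. Because of the last factor, first and second episodes were served by different lists. We adopt this structure.

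### 2.2 Setup

We follow the notation of Wan et al. (2026). There are $n$ individuals, $J$ arms and at most $T$ episodes, with $J$ and $T$ fixed. Individual $i$ attends $T_i$ episodes. At episode $t$ this individual has adjustment covariates $X_{i,t}$, randomization factors $Z_{i,t}$, arm $A_{i,t}$ and outcome $Y_{i,t}$. We set $A_{i,t}=0$ if $T_i<t$.

Let $H_{i,t}$ be everything recorded on individual $i$ just before the episode-$t$ arm is assigned, including the substudy and whether $T_i\ge t$. The complete record is $R_i=H_{i,T+1}$. Histories take values in standard Borel spaces.

Let $P$ be the law of one record under independent randomization. As in Assumption 1 of Wan et al., assignment under $P$ is sequentially ignorable, and arm $j$ has known probability $\pi_j^t(Z_t)$ given the history preceding substudy allocation. The law $P$ factors into the law of $H_1$, the known within-substudy probabilities $\alpha_t(a\mid H_t)$, and unknown kernels $\mathcal K_t(\cdot\mid H_t,A_t)$ for $H_{t+1}$. Write $\alpha_{i,t}(a)=\alpha_t(a\mid H_{i,t})$.

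**Assumption 1 (Stratified Block Randomization).**

(i) The $H_{i,1}$ are i.i.d. as under $P$. Given all histories, lists and assignments through episode $t$, the $H_{i,t+1}$ are independent with laws $\mathcal K_t(\cdot\mid H_{i,t},A_{i,t})$.

(ii) At episode $t$, a function of $H_{i,t}$ either sends individual $i$ to a list or calls for an independent draw from $\alpha_{i,t}$. The users of a list are ordered by arrival time, which is another function of $H_{i,t}$, with ties broken by index. The $m$th user receives the $m$th entry. Both functions may depend on $n$.

(iii) Each list serves one episode, and its users have a common allocation vector $\alpha_{i,t}=\alpha$. The list consists of independent blocks with i.i.d. sizes. A block of size $b$ is a uniformly random arrangement containing $b\alpha(a)$ copies of each arm $a$. The episode-$t$ lists are independent of each other and of everything generated earlier. Their size distributions belong to a fixed finite family supported on $\{\underline b,\dots,\bar b\}$, where $\underline b\ge2$.

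Part (i) holds when individuals have i.i.d. latent characteristics and potential outcomes. Indeed, the assignment probabilities involve only recorded histories, so they cancel on conditioning. Unmeasured factors may therefore affect outcomes, re-enrollment and timing together.

Episodes may overlap in calendar time. Since no list serves two episodes, the data can still be generated one episode at a time. The number of lists may grow with $n$, and final blocks may be incomplete. With no lists, we recover the setting of Wan et al.

### 2.3 Estimand

Fix arms $j$ and $k$. Membership in the episode-$t$ entire concurrently eligible (ECE) population is indicated by
$$I_{i,t}=I\{T_i\ge t,\ \pi_j^t(Z_{i,t})>0,\ \pi_k^t(Z_{i,t})>0\}.$$
Put $\nu=\sum_tP(I_t=1)$. The per-episode added-effect estimand is $\vartheta=(\theta_{jk},\theta_{kj})^\top$, where
$$\theta_{jk}=\frac1\nu\sum_{t=1}^T E_P\big\{I_tY_t^{(\bar A_{t-1},j)}\big\}=\frac1\nu\sum_{t=1}^T E_P\Big\{\frac{I_tI(A_t=j)Y_t}{\pi^t_j(Z_t)}\Big\}.$$
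Here $Y_t^{(\bar A_{t-1},j)}$ is the outcome under the actual earlier arms and current arm $j$. Every entry of a list has marginal law $\alpha$, so each $R_i$ has law $P$ under Assumption 1. Blocking therefore leaves the estimand unchanged.

## 3 Estimation and Inference

### 3.1 Estimation

Wan et al. consider inverse probability weighting (IPW), its stabilized and augmented versions (SIPW, AIPW), post-stratification (PS) and adjusted post-stratification (APS). With $n_{jk}=\sum_{i,t}I_{i,t}$, all five satisfy
$$\hat\theta_{jk}=\frac1{n_{jk}}\sum_{i,t}I_{i,t}\Big[\frac{I(A_{i,t}=j)}{\pi_j^t(Z_{i,t})}(Y_{i,t}-\hat g_{i,t})+\hat g_{i,t}\Big].\tag{1}$$
The function $\hat g_t$ is given below. Here $\hat\mu_t$ is the fitted working model for arm $j$, with limit $\mu_t$, and $G_t$ is the post-stratum, on which $\pi_j^t$ and $\pi_k^t$ are constant.

| Estimator | $\hat g_t$ | Limit $g_t$ |
|---|---|---|
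| IPW | $0$ | $0$ |
| SIPW | $\hat\theta_{jk}$ | $\theta_{jk}$ |
| AIPW | $\hat\mu_t(X_t)$ | $\mu_t(X_t)$ |
| PS | arm-$j$ mean of $Y_t$ in $G_t$ | $E_P(Y_t\mid A_t=j,G_t)$ |
| APS | $\hat\mu_t(X_t)$ plus the arm-$j$ mean residual in $G_t$ | $\mu_t(X_t)+E_P\{Y_t-\mu_t(X_t)\mid A_t=j,G_t\}$ |

Fix one of these estimators. Its influence function under independent randomization is $\phi=(\phi_{jk},\phi_{kj})^\top$, where
$$\phi_{jk}(R)=\frac1\nu\sum_tI_t\Big[\frac{I(A_t=j)}{\pi_j^t(Z_t)}(Y_t-g_t)+g_t-\theta_{jk}\Big].$$
Let $\Sigma=E_P(\phi\phi^\top)$. Obtain $\hat\phi_i$ from $\phi(R_i)$ by substituting $n_{jk}/n$, $\hat g_t$ and $\hat\vartheta$. Up to the factor $n/(n-1)$, the cluster-robust estimator of Wan et al. is $\hat\Sigma_{\rm cl}=n^{-1}\sum_i\hat\phi_i\hat\phi_i^\top$.

### 3.2 Asymptotic Theory

We use the stability condition of Wan et al., with moment and positivity requirements made explicit.

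**Assumption 2 (Regularity).** We have $\nu>0$ and $E_P(I_tY_t^2)<\infty$. On $\{I_t=1\}$, both $\pi_j^t$ and $\pi_k^t$ are bounded away from zero. For PS and APS there are finitely many post-strata, each of positive probability. For AIPW and APS, and for both arms, $\|\hat\mu_t-\mu_t\|_{L_2(P)}\to0$ in probability. With probability tending to one, $\hat\mu_t$ and $\mu_t$ lie in a fixed, pointwise measurable $P$-Donsker class with a square-integrable envelope.

Define the *period* of a list as the greatest common divisor of its possible block sizes.

**Assumption 3 (Block Sizes or Optional Re-enrollment).** At least one of the following holds.

(i) There is a fixed prime $p$ such that every period is a power of $p$, with $p^0=1$ allowed.

(ii) There is $\varepsilon>0$ such that $P(T_i\ge t+1\mid H_{i,t},A_{i,t})\le1-\varepsilon$ for every history and every $t<T$.

Condition (i) can be read from the protocol and does not restrict re-enrollment. It covers fixed sizes 2, 4 or 8, and random sizes such as $\{4,6\}$, $\{2,4,6\}$ or $\{3,6\}$. Condition (ii) allows all block sizes.

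Suppose that $i\ne i'$ occupy positions $m$ and $m'$ on the same episode-$t$ list. Define
$$\rho_{ii't}=E\Big[\frac{I(\text{positions }m\text{ and }m'\text{ lie in one block})}{\text{size of the block containing }m\ -\ 1}\Big],$$
where the expectation is over the block sizes only. For all other pairs put $\rho_{ii't}=0$. These numbers are known from the design, and they vanish when $|m-m'|\ge\bar b$. For a fixed size $b$, they equal $1/(b-1)$ for block mates and zero otherwise.

Next let
$$q_{i,t}(a)=E_P(\phi\mid H_t=H_{i,t},A_t=a)-E_P(\phi\mid H_t=H_{i,t}),$$
and define
$$\Gamma_n=-\frac1n\sum_t\sum_{i\ne i'}\rho_{ii't}\sum_a\alpha_{i,t}(a)\,q_{i,t}(a)q_{i',t}(a)^\top,\qquad \Sigma_n=\Sigma+\Gamma_n,\tag{2}$$
$$\Delta=\sum_tE\sum_a\alpha_{1,t}(a)\,q_{1,t}(a)q_{1,t}(a)^\top,\qquad\kappa=\frac{\underline b}{\underline b-1}.$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for each of the five estimators.*

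*a) We have $\sqrt n(\hat\vartheta-\vartheta)=n^{-1/2}\sum_i\phi(R_i)+o_p(1)$ and $\hat\Sigma_{\rm cl}=\Sigma+o_p(1)$.*

*b) The sequence $\Sigma_n$ is tight. Each of its subsequential limits in distribution, $\Sigma_\infty$, satisfies almost surely*
$$0\preceq\Sigma-\Delta\preceq\Sigma_\infty\preceq\Sigma+\Delta/(\underline b-1)\preceq\kappa\Sigma.$$

*c) Suppose that Assumption 3 also holds. Along every subsequence on which $\Sigma_n\xrightarrow{d}\Sigma_\infty$,*
$$\big(\sqrt n(\hat\vartheta-\vartheta),\ \Sigma_n\big)\xrightarrow{d}\big(\Sigma_\infty^{1/2}\zeta,\ \Sigma_\infty\big),$$
*where $\zeta$ is standard bivariate normal and independent of $\Sigma_\infty$.*

*d) Under Assumption 3(ii), $\Sigma_n-E\Sigma_n=o_p(1)$, so the limits in c) are normal.*

With no lists, Assumption 3(i) is vacuous and $\Gamma_n=0$. Parts a) and c) then give Theorem 1 of Wan et al.

The main difficulty is the independence in c). The matrix $\Sigma_n$ depends on the same outcomes as $\hat\vartheta$, and it can remain random in the limit. Martingale limit theorems with a random variance require convergence in probability and a nesting or measurability condition (Hall and Heyde, 1980, Chapter 3), which we do not have. In other batched experiments, studentizing by an outcome-dependent variance does fail to give a normal limit (Zhang et al., 2020). Our proof uses the fact that block membership is determined by nearby arrivals and by counts modulo the period.

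### 3.3 Variance estimation under blocking

For $i\ne i'$, let $r_{ii't}=1$ if $\rho_{ii't}=0$, and otherwise let
$$r_{ii't}=\Big[1+\rho_{ii't}\Big\{1-\frac{I(A_{i,t}=A_{i',t})}{\alpha_{i,t}(A_{i,t})}\Big\}\Big]^{-1}.$$
This is the probability of the observed pair of arms under independent randomization, divided by its probability under the design. For 1:1 blocks of size four, it is $3/2$ for block mates on the same arm and $3/4$ for block mates on different arms. We propose
$$\hat\Sigma=\hat\Sigma_{\rm cl}+\frac1n\sum_{i\ne i'}\Big(1-\prod_{t=1}^Tr_{ii't}\Big)\hat\phi_i\hat\phi_{i'}^\top.\tag{3}$$
This is a sequential version of the pair weighting of Horvitz and Thompson (1952). The product accounts for pairs who meet in several episodes. The sum has $O(n)$ nonzero terms and does not require estimating $q_{i,t}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $u\in\mathbb R^2$ with $u^\top\Sigma u>0$, and fix $\beta\in(0,1)$.*

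*a) Suppose that, on every list, a block of the largest possible size contains each available arm at least twice. Then $\hat\Sigma-\Sigma_n=o_p(1)$. If also Assumption 3 holds and $u^\top\Sigma_nu$ is bounded away from zero in probability, then*
$$\frac{\sqrt n\,u^\top(\hat\vartheta-\vartheta)}{(u^\top\hat\Sigma u)^{1/2}}\xrightarrow{d}N(0,1).$$

*b) Under Assumption 3, the interval $u^\top\hat\vartheta\pm z_{1-\beta/2}(\kappa\,u^\top\hat\Sigma_{\rm cl}u/n)^{1/2}$ has asymptotic coverage at least $1-\beta$. Without Assumption 3, the same is true with $z_{1-\beta/2}$ replaced by $\{2\log(2/\beta)\}^{1/2}$.*

By Theorem 1 b), the nondegeneracy condition in a) holds whenever $u^\top(\Sigma-\Delta)u>0$. Part b) includes designs excluded from a), such as those using only blocks of size two.

## 4 An Exactly Solvable Example

The calculations in this section are analytic; we report no simulation or reanalysis of trial data.

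Take two arms, two episodes and 1:1 allocation. Each episode has one list, with blocks of fixed even size $b$. Entry times are uniform on $(0,1)$. Individuals who enter after time $\tau\in[0,1)$ re-enroll after a fixed delay, and the others do not re-enroll.

Code the arms as $a_{i,t}=\pm1$, and let $Y_{i,1}=0$ and $Y_{i,2}=a_{i,1}$. There is carryover, but the current treatment has no effect. Working models, if used, contain only an intercept. Put
$$\sigma^2=\frac{4(1-\tau)}{(2-\tau)^2},\qquad\kappa_h=\frac b{b-1}-\frac{2h(b-h)}{b(b-1)^2},\quad h=0,\dots,b-1.$$

**Proposition 1.** *For all five estimators, the cluster-robust variance estimate for $\sqrt n(\hat\theta_{12}-\hat\theta_{21})$ converges in probability to $\sigma^2$. However,*
$$\sqrt n(\hat\theta_{12}-\hat\theta_{21})\xrightarrow{d}\begin{cases}N\big(0,\ \sigma^2b/(b-1)\big),&\tau=0,\\[2pt] \text{the mixture }\ b^{-1}\sum_{h=0}^{b-1}N(0,\kappa_h\sigma^2),&0<\tau<1.\end{cases}$$
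*The second limit is not normal.*

Thus the constant $\kappa$ cannot be reduced, and mixed normality cannot be replaced by normality. The worst case of Matts and Lachin (1988) occurs here with i.i.d. participants, because the first episode's blocks create negative correlation within the second episode's blocks. The limiting coverage of the nominal 95% cluster-robust interval is as follows.

| | $b=2$ | $b=4$ | $b=6$ |
|---|---|---|---|
| $\tau=0$ | 83.4% | 91.0% | 92.6% |
| $0<\tau<1$ | 89.2% | 92.7% | 93.6% |

## 5 Discussion

The point estimators of Wan et al. remain consistent under episode-specific permuted blocks, but their standard errors can be too large or too small. The correction (3) uses only list positions and the design, so trials should retain each participant's position at every episode.

One case is only partly resolved. If both parts of Assumption 3 fail, for example with blocks of size six and certain re-enrollment, we have not proved mixed normality in general. The linear representation, the variance bounds, consistency of (3) and the wider interval in Theorem 2 b) do not use that assumption.

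Our results do not cover minimization, blocked substudy allocation, lists shared between episodes, or enrollment rules driven by accumulating data. Like other Horvitz–Thompson variance estimators, (3) need not be positive semidefinite in small samples.

---

# Supplementary Materials

## Web Appendix A. Preliminary results

Throughout, $n$ is large, $C$ denotes constants that do not depend on $n$, $\mathbb P_n$ is the average over individuals, and $\ell=\lceil\log^2n\rceil$.

### Martingale decomposition

Generate the trial in steps $s=1,\dots,2T+1$. The history after step $s$ is $x_{i,s}$, where
$$x_{i,0}=\emptyset,\qquad x_{i,2t-1}=H_{i,t},\qquad x_{i,2t}=(H_{i,t},A_{i,t}).$$
At each step, partition the individuals into *groups*. The users of one block form a group, and everyone else forms a group of one. The first member of a group is its *leader*. The partition is understood to record the block sizes, including those of incomplete blocks.

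Let $\mathcal G_s$ be generated by all histories and partitions through step $s$. Given $\mathcal G_{s-1}$ and the step-$s$ partition, Assumption 1 makes the groups independent and gives each $x_{i,s}$ its conditional law under $P$ given $x_{i,s-1}$. In particular, $R_i\sim P$.

Let $f$ be an $\mathbb R^2$-valued function of the record with $Pf=0$ and $\|f\|_2^2=P|f|^2<\infty$. Put
$$V_{i,s}=E_P(f\mid x_s=x_{i,s}),\qquad D_{i,s}=V_{i,s}-V_{i,s-1}.$$
We compute these expectations from the kernels, so they are bounded at every history when $f$ is bounded. For a step-$s$ group $B$, let $\xi_B=\sum_{i\in B}D_{i,s}$. Summing over the groups of all steps, define
$$M_n=\frac1{\sqrt n}\sum_if(R_i)=\frac1{\sqrt n}\sum_B\xi_B,\qquad Q_n=\frac1n\sum_B\xi_B\xi_B^\top=\frac1n\sum_{i,s}v_{i,s}.$$
Here
$$v_{i,s}=D_{i,s}D_{i,s}^\top+\sum_{i'}\big(D_{i,s}D_{i',s}^\top+D_{i',s}D_{i,s}^\top\big),$$
with $i'$ ranging over the earlier members of $i$'s group.

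The $\xi_B$ are martingale differences, and $\sum_sE(D_{i,s}D_{i,s}^\top)=Pff^\top$. Hence
$$E|M_n|^2=E\operatorname{tr}Q_n\le\bar b\,\|f\|_2^2.\tag{S1}$$
By truncation, (S1) gives the weak law of large numbers for every $P$-integrable function.

Two places in a block of size $b$ hold arms $a,a'$ with probability $\alpha(a)\{b\alpha(a')-I(a=a')\}/(b-1)$. Places in different blocks are independent given the sizes. Thus, for two users of one list and available arms $a,a'$,
$$\Pr(A_{i,t}=a,A_{i',t}=a'\mid\mathcal G_{2t-1})=\alpha(a)\alpha(a')\Big[1+\rho_{ii't}\Big\{1-\frac{I(a=a')}{\alpha(a)}\Big\}\Big].\tag{S2}$$
Pairs with $\rho_{ii't}=0$ are conditionally independent.

Define $q_{i,t}$, $\Sigma$, $\Gamma_n$, $\Sigma_n$ and $\Delta$ as in Section 3, with $f$ in place of $\phi$. Then $D_{i,2t}=q_{i,t}(A_{i,t})$ and $\sum_a\alpha_{i,t}(a)q_{i,t}(a)=0$. For $i\ne i'$, (S2) therefore gives
$$E(D_{i,2t}D_{i',2t}^\top\mid\mathcal G_{2t-1})=-\rho_{ii't}\sum_a\alpha_{i,t}(a)q_{i,t}(a)q_{i',t}(a)^\top.\tag{S3}$$

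In $Q_n$ and $\Gamma_n$, each individual is paired with at most $2\bar b$ others at each step. By the Cauchy–Schwarz inequality,
$$E|Q_n(f)-Q_n(f')|+E|\Sigma_n(f)-\Sigma_n(f')|\le C\|f-f'\|_2(\|f\|_2+\|f'\|_2).\tag{S4}$$
Bounded centered functions are dense among centered functions in $L_2(P)$. We use (S1) and (S4) to extend results from bounded $f$ to general $f$.

### Comparison with independent randomization

**Lemma 1.** *For a countable class $\mathcal F$ of centered real functions, $E\sup_{\mathcal F}|\sum_if(R_i)|$ is at most $(1+2\bar b)^T$ times its value for i.i.d. records.*

*Proof.* Let trial $s$ follow the design through step $s$ and use independent draws afterwards. Let $e_s$ be the expected supremum in that trial. For odd $s$, $e_s=e_{s-1}$. For even $s$, write
$$\sum_if(R_i)=\sum_iV_{i,s-1}+\sum_i\{f(R_i)-V_{i,s-1}\}.$$
The first sum has the same law in trials $s-1$ and $s$. By Jensen's inequality its expected supremum is at most $e_{s-1}$. In trial $s-1$, that of the second sum is therefore at most $2e_{s-1}$.

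Draw the step-$s$ partition in both trials, ignoring it in trial $s-1$. Divide the individuals into $\bar b$ classes according to their place within their group. Given $\mathcal G_{s-1}$ and the partition, the members of one class have independent futures, with the same laws in both trials.

In trial $s-1$, a class's part of the second sum is the conditional expectation of that whole sum given $\mathcal G_{s-1}$, the partition and the class's records. Its expected supremum is thus at most $2e_{s-1}$, in either trial. Summing over the classes gives $e_s\le(1+2\bar b)e_{s-1}$. ∎

### A local description of the blocks

Give each pair $(i,s)$ an independent *seed* consisting of two independent uniform variables. The first proposes a block size from the distribution of the list that $i$ uses. If $i$ is a leader, this size is adopted, and the second variable generates the new histories of the group. This construction has the law of the trial.

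On a list, draw an arrow from position $m$ to position $m+b_m$, where $b_m$ is the size proposed at $m$. The leaders form the path starting at position 1. Call a position *admissible* if it is congruent to 1 modulo the period.

The *local rule* for position $m$ starts at the first admissible position not below $\max(1,m-\ell)$ and follows the arrows. It takes the last visited position not exceeding $m$ as the leader. This is a form of coupling from the past (Propp and Wilson, 1996).

**Lemma 2.** *With probability tending to one, the local rule finds the correct group for every individual at every step.*

*Proof.* Condition on $\mathcal G_{s-1}$, so that the proposals along each list are i.i.d. On an infinite list, paths from two admissible positions use distinct proposals until they meet. Up to that time they behave as independent renewal processes. Two independent renewal processes on the same lattice, with the same bounded increment law that is aperiodic on that lattice, have a common renewal almost surely (Lindvall, 1992, Chapter II). So the two paths merge.

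There is therefore a constant $w_0$, divisible by all periods, with the following property. For admissible $m_0$, the paths from all admissible positions in $[m_0,m_0+\bar b)$ merge before $m_0+w_0$ with probability at least $1/2$. This event depends only on the proposals in $[m_0,m_0+w_0)$.

Every path from an admissible position at or before $m_0$ visits $[m_0,m_0+\bar b)$. Unless the local rule starts at 1, at least $\lfloor(\ell-\bar b)/w_0\rfloor$ disjoint windows of this kind lie between its start and $m$. A merger in any of them makes the rule correct. The total failure probability is at most $Tn\,2^{-\lfloor(\ell-\bar b)/w_0\rfloor}\to0$. ∎

**Lemma 3.** *Fix $s$ and condition on $\mathcal G_{s-1}$. Consider at most $Cn$ variables $U_l$, bounded by $C$. Suppose that each is a function of the step-$s$ groups of at most two specified individuals, together with the new histories in those groups. If each individual is specified at most $C$ times, then*
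$$\frac1n\sum_l\{U_l-E(U_l\mid\mathcal G_{s-1})\}=o_p(1).$$

*Proof.* Compute each $U_l$ by the local rule, setting it to zero if the two computed groups are incompatible. By Lemma 2 this changes the display by $o(1)$ in $L_1$. Each new variable uses only seeds within $\ell$ places of its specified individuals. It is therefore conditionally independent of all but $O(\ell)$ of the others, and the average has conditional variance $O(\ell/n)$. ∎

For bounded $f$, apply Lemma 3 to the $v_{i,s}$. Different groups are conditionally uncorrelated, so (S3) gives
$$Q_n=\frac1n\sum_{i,s}E(D_{i,s}D_{i,s}^\top\mid\mathcal G_{s-1})+\Gamma_n+o_p(1).$$
Each conditional expectation here is a fixed function of $x_{i,s-1}$. The first term therefore tends to $\Sigma$ by the weak law. Using (S4), we obtain for every centered $f\in L_2(P)$
$$Q_n-\Sigma_n=o_p(1).\tag{S5}$$

### A correlation bound for circuits

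The next lemma is a form of the Razborov–Smolensky theorem (Razborov, 1987; Smolensky, 1987, 1993). Srinivasan (2022) discusses its connection with distinguishing slightly biased coins. We include a proof of the form we need.

**Lemma 4.** *Let $d$ be a power of a prime $p$, and let $N\ge2$. Suppose that $F:\{0,1\}^N\to\{0,1\}$ is computed by a circuit of depth $h$ with at most $S$ gates. Each gate is a NOT, an AND or OR of any number of inputs, or a test that the sum of its inputs has a given residue modulo $d$. If $x$ is uniform and $|x|$ is its number of ones, then for every $w$,*
$$\big|\operatorname{Cov}\{F(x),I(|x|\le w)\}\big|\le N^{-1/2}\big[1+\{pd\lceil\log_2(SN)\rceil\}^h\big].$$

*Proof.* Work over $\mathbb F_p$ and write $d=p^e$. By Lucas's theorem, the lowest $e$ base-$p$ digits of a sum of bits are their elementary symmetric polynomials of degrees $1,p,\dots,p^{e-1}$. By Fermat's little theorem, a residue test is then a polynomial of degree at most $d-1$.

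Let $\lambda=\lceil\log_2(SN)\rceil$. Replace each OR of inputs $y_1,y_2,\dots$ by
$$1-\prod_{l=1}^\lambda\Big\{1-\Big(\sum_mc_{lm}y_m\Big)^{p-1}\Big\},$$
where the $c_{lm}$ are independent and uniform on $\mathbb F_p$. This polynomial is $\{0,1\}$-valued and errs on any fixed input with probability at most $2^{-\lambda}$. Treat AND by negation. A union bound and averaging give a $\{0,1\}$-valued polynomial $F'$ of degree at most $d_0=(pd\lambda)^h$ with $\Pr(F\ne F')\le1/N$.

It suffices to consider integers $0\le w\le N$. Let $\mathcal E=\{F'=1\}$, let $\mathcal B(y)$ be the Hamming ball of radius $w$ about $y$, and let $N_w=|\mathcal B(y)|$. Every function on $\mathcal B(y)$ is the restriction of a polynomial of degree at most $w$. For $y=0$ this holds because monomials and points form a triangular system, and the general case follows by flipping coordinates.

Consider the polynomials $F'g+(1-F')g'$, where $g$ and $g'$ have degree at most $w$. They realize every function on the disjoint union of $\mathcal E\cap\mathcal B(y)$ and $\mathcal B(y')\setminus\mathcal E$. They also lie in a space of dimension $N_{w+d_0}$. Hence
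$$|\mathcal E\cap\mathcal B(y)|-|\mathcal E\cap\mathcal B(y')|\le N_{w+d_0}-N_w\le d_0\binom N{\lfloor N/2\rfloor}\le\frac{d_02^N}{\sqrt N}.$$
The average of $|\mathcal E\cap\mathcal B(y)|$ over $y$ is $|\mathcal E|N_w2^{-N}$. Set one center to 0 and average over the other, in both orders. This bounds the absolute covariance for $F'$ by $d_0/\sqrt N$. Replacing $F'$ by $F$ costs at most $1/N$. ∎

## Web Appendix B. Proofs of the main results

### Proof of Theorem 1 a)

Let $\eta_t=I_t\{1-I(A_t=j)/\pi_j^t(Z_t)\}$. This function is bounded. Under $P$ it has conditional mean zero given the history preceding substudy allocation, which determines $I_t$, $X_t$ and $G_t$. From (1),
$$\hat\theta_{jk}-\theta_{jk}=\frac n{n_{jk}}\Big\{\nu\,\mathbb P_n\phi_{jk}+\sum_t\mathbb P_n\eta_t(\hat g_t-g_t)\Big\},\tag{S6}$$
and $n_{jk}/n\to\nu$ in probability.

Let $\mathcal M$ be the class in Assumption 2. We use three facts about i.i.d. samples and a Donsker class with square-integrable envelope (van der Vaart and Wellner, 1996):

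- Multiplication by a bounded function preserves the Donsker property (Example 2.10.10).
- The empirical process is asymptotically equicontinuous in mean (Corollary 2.3.12).
- The class of squares is Glivenko–Cantelli in mean (Lemma 2.10.14).

For i.i.d. records these give
$$\lim_{\delta\downarrow0}\limsup_nE\sup_{\mu\in\mathcal M:\ \|\mu-\mu_t\|_2<\delta}\big|\sqrt n\,\mathbb P_n\eta_t(\mu-\mu_t)\big|=0,$$
$$E\sup_{\mu\in\mathcal M}\big|(\mathbb P_n-P)I_t(\mu-\mu_t)^2\big|\to0.$$
By pointwise measurability the suprema reduce to countable ones, so Lemma 1 transfers both statements to our design. Therefore
$$\sqrt n\,\mathbb P_n\eta_t(\hat\mu_t-\mu_t)=o_p(1),\qquad\mathbb P_nI_t(\hat\mu_t-\mu_t)^2=o_p(1).\tag{S7}$$

For each estimator, $\hat g_t-g_t$ is the sum of at most two terms. One is $\hat\mu_t-\mu_t$. The other is a random constant, or a random constant on each post-stratum. These constants are $o_p(1)$ by the weak law and the second part of (S7).

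By (S1), $\sqrt n\,\mathbb P_n\eta_t=O_p(1)$, and the same holds after restricting $\eta_t$ to a post-stratum. The sum over $t$ in (S6) is thus $o_p(n^{-1/2})$. The same argument applies to $\hat\theta_{kj}$, which proves the linear representation.

These facts also give
$$\frac1n\sum_i|\hat\phi_i-\phi(R_i)|^2=o_p(1).\tag{S8}$$
Together with the weak law for $\phi\phi^\top$, this proves $\hat\Sigma_{\rm cl}=\Sigma+o_p(1)$. ∎

### Proof of Theorem 1 b)

The argument applies to any centered $f\in L_2(P)$. For at most $b$ real numbers $y_i$,
$$-\frac1{b-1}\sum_iy_i^2\le\frac1{b-1}\sum_{i\ne i'}y_iy_{i'}\le\sum_iy_i^2.$$
Apply this in each block with $y_i=u^\top q_{i,t}(a)$. Average over the episode-$t$ block sizes given $\mathcal G_{2t-1}$. Then sum over lists, episodes and arms, with weights $\alpha(a)$. This yields
$$-\Delta_n\preceq\Gamma_n\preceq\frac{\Delta_n}{\underline b-1},\qquad\Delta_n=\frac1n\sum_{i,t,a}\alpha_{i,t}(a)q_{i,t}(a)q_{i,t}(a)^\top.$$
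The weak law gives $\Delta_n\to\Delta$ in probability. Finally,
$$\Delta=\sum_tE(D_{1,2t}D_{1,2t}^\top)\preceq\sum_sE(D_{1,s}D_{1,s}^\top)=\Sigma.\qquad∎$$

### Proof of Theorem 1 c) and d)

First suppose that $f$ is bounded, so that the $\xi_B$, the $v_{i,s}$ and $Q_n$ are uniformly bounded. Fix $u\in\mathbb R^2$ and a constant $c>\sup|u^\top\xi_B|$. Let $N=(2T+1)n$ and
$$L_n=\prod_B\big(1+u^\top\xi_B/\sqrt n\big).$$
There are at most $N$ factors. Successive conditioning and a Taylor expansion give
$$EL_n=1,\qquad EL_n^2\le(1+c^2/n)^N\le C,\qquad\log L_n=u^\top M_n-\tfrac12u^\top Q_nu+O(n^{-1/2}).\tag{S9}$$

We will show that, for every monomial $\psi$ in the entries of $Q_n$,
$$E\{\psi(Q_n)L_n\}-E\psi(Q_n)\to0.\tag{S10}$$
The product $L_n$ is a real analogue of the one in McLeish (1974). Condition (S10) parallels the criterion for local asymptotic mixed normality in Le Cam and Yang (2000).

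**Step 1: (S10) implies part c).** By (S1), $(M_n,Q_n)$ is tight. Let $(M,Q)$ be a subsequential limit. By (S9), $L_n$ is uniformly integrable, so (S10) gives
$$E\{\psi(Q)e^{u^\top M-u^\top Qu/2}\}=E\psi(Q).$$
Since $Q$ is bounded, this extends from monomials to all bounded measurable $\psi$. Hence $E(e^{u^\top M}\mid Q)=e^{u^\top Qu/2}$ almost surely, simultaneously for all rational $u$. Thus $M\mid Q\sim N(0,Q)$.

It follows that, for bounded Lipschitz $\psi$,
$$E\big[\psi(Q_n)\{e^{\mathrm iu^\top M_n}-e^{-u^\top Q_nu/2}\}\big]\to0.$$
By (S1) and (S4), this convergence extends to every centered $f\in L_2(P)$. Take $f=\phi$. The display identifies the conditional law of $M$ given $Q$ in every subsequential limit. Part c) then follows from part a) and (S5).

**Step 2: representing $L_n$ by biased coins.** Give each pair $(i,s)$ a sign $\epsilon_{i,s}\in\{-1,1\}$, independent of the seeds. Form the groups from the proposed sizes as before. Now let a group $B$ with leader $i$ draw its new histories from the law with density
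$$1+\epsilon_{i,s}\,u^\top\xi_B/c$$
relative to their conditional law in the trial. This is a probability density, because $\xi_B$ has conditional mean zero and $|u^\top\xi_B|<c$. The draw uses the second part of the leader's seed.

Suppose that the signs are i.i.d. with mean $\delta$. The step-$s$ signs are independent of the past and of the step-$s$ partition, and distinct groups use distinct signs. After averaging over them, each group has density $1+\delta u^\top\xi_B/c$. So fair signs generate the original trial, and $\delta=c/\sqrt n$ generates the law with density $L_n$.

Consequently, with fair signs,
$$E\{\psi(Q_n)L_n\}-E\psi(Q_n)=E\{\psi(Q_n)(\Lambda_n-1)\},\qquad\Lambda_n=\prod_{i,s}\Big(1+\frac{c\,\epsilon_{i,s}}{\sqrt n}\Big).\tag{S11}$$
Here $E\Lambda_n=1$ and $E\Lambda_n^2\le C$. Also, $\Lambda_n$ is an increasing function of the number of positive signs.

Define a *local trial* from the same seeds and signs. At each step, every individual finds a group by the local rule and computes that group's draw. The individual then reads off $x_{i,s}$ and $v_{i,s}$ from that draw. By Lemma 2 and induction on $s$, the two trials agree with probability tending to one. By the Cauchy–Schwarz inequality, using the local trial changes the right side of (S11) by $o(1)$.

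**Step 3: proof of (S10) under Assumption 3(i).** Let $d$ be a power of $p$ divisible by all periods. Fix all seeds, so that the local trial is a function of the $N$ signs. We show that this function is computed by a circuit of bounded depth.

At an independent draw, $x_{i,s}$ is determined by $x_{i,s-1}$ and one sign. At a list assignment, it is determined by $x_{i,s-1}$ and an arm. Hence $x_{i,s}$ has at most $(J+2)^s$ possible values.

Call $(i,x)$ a *candidate* at step $s$ if $x$ is a possible value of $x_{i,s-1}$, and call it *realized* if $x_{i,s-1}=x$. By Assumption 1(ii), each candidate's list and arrival time are fixed. So the candidates on a list have a fixed order, with ties between candidates of the same individual broken arbitrarily.

A *view* of individual $i$ specifies:

- the realized candidate $(i,x)$;
- the $\ell$ nearest realized candidates on each side of it, or all of them if there are fewer;
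- its list position modulo $d$;
- the step-$s$ signs of the individuals named.

For an independent draw, the view consists only of $(i,x)$ and $\epsilon_{i,s}$. The view determines $x_{i,s}$ and $v_{i,s}$. There are $\exp\{O(\ell\log n)\}$ possible views.

Suppose that gates indicating which candidates are realized have been built. The event that a given view occurs is an AND of the following conditions:

- the named candidates are realized;
- no other candidate on the list between them is realized, nor any beyond them on a side where fewer than $\ell$ are named;
- the number of realized candidates preceding $(i,x)$ on the list has the required residue modulo $d$;
- the named signs have their specified values.

The event $x_{i,s}=x'$ is an OR of such events. Each step therefore adds a bounded number of layers to the circuit. The induction starts at $s=1$, where each individual has just one candidate.

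Let $\psi$ have degree $\gamma$. Then $\psi(Q_n)$ is $n^{-\gamma}$ times a sum of $N^\gamma$ bounded products $\Pi$, each formed from entries of $\gamma$ of the $v_{i,s}$. For each $y$, the indicator $F=I(\Pi>y)$ is an OR of ANDs of $\gamma$ views. It has a circuit of bounded depth with $\exp\{O(\log^3n)\}$ gates.

Each event $\{\Lambda_n>z\}$ is a threshold event for the number of positive signs. Lemma 4 and Markov's inequality therefore give
$$|\operatorname{Cov}\{F,I(\Lambda_n>z)\}|\le\min(\delta_n,C/z^2),\qquad\delta_n=C(\log n)^C/\sqrt n.$$
This bound is uniform in the seeds, in $\Pi$ and in $y$. Integrating over $z>0$ gives $|E\{F(\Lambda_n-1)\}|\le C\sqrt{\delta_n}$.

If $|\Pi|\le C_0$, then $\Pi=-C_0+\int_{-C_0}^{C_0}I(\Pi>y)\,dy$. Integrate over $y$, sum over the products, and average over the seeds. The right side of (S11) tends to zero, which proves (S10).

**Step 4: proof of d) and (S10) under Assumption 3(ii).** We use a different construction, with no signs. We may take $\varepsilon\le1/2$. Start with $n^+=\lceil n/(1-\varepsilon)\rceil$ potential participants, each entering independently with probability $1-\varepsilon$. Those who do not enter contribute $v_{i,s}=0$. By Stirling's formula, exactly $n$ enter with probability at least $C^{-1}n^{-1/2}$. Given that event, $Q_n$ has its original law.

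In this enlarged trial, the conditional law of each $H_{i,t}$ with $t\le T$ is a mixture of two laws. The first has weight $\varepsilon$ and makes the individual absent from episode $t$. The second has weight $1-\varepsilon$. Draw a history from each, and call the second draw *tentative*. Place the tentative histories on their lists in arrival order.

Give every individual two independent Bernoulli$(1-\varepsilon)$ coins for the episode, and scan each list in order. An individual uses the first coin if no block is partly filled, and the second coin otherwise. If the coin used is 0, the individual takes the absent history. If it is 1, the individual takes the tentative history and the next place, opening a new block with their own seed when necessary. Individuals on no list use the first coin.

Every coin and seed is fresh when it is used. Hence the coins used are i.i.d. and independent of the two history draws and of the successive blocks. The construction has the correct law.

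A run of $\bar b$ consecutive individuals with coin pair $(0,1)$ completes any open block and opens no new one. After such a run, no block is open, whatever the earlier state was.

Define a local version in which each individual starts the scan $\ell$ tentative arrivals earlier, or at the head of the list, with no block open. A run in this window ensures the correct history, assignment and terms $v_{i,s}$. Let $Q_n'$ be the resulting version of $Q_n$. The coins are independent of the tentative order, so
$$\Pr(Q_n'\ne Q_n)\le Tn^+\big[1-\{\varepsilon(1-\varepsilon)\}^{\bar b}\big]^{\lfloor\ell/\bar b\rfloor}=o(n^{-1/2}).$$

The variable $Q_n'$ is a function of $n^+$ independent vectors, each containing all the randomness of one individual. Change one vector. Call its owner *affected*, along with anyone whose history, assignment or terms $v_{i,s}$ have changed so far.

At the next episode, an unaffected individual keeps the same tentative history. That individual can become affected only if their window contains an affected individual in one of the two runs. Each affected individual lies in at most $\ell$ other windows in each run. Thus at most $(2\ell+1)^T$ individuals are ever affected, and $Q_n'$ changes by at most $C(2\ell+1)^T/n$.

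Applying the bounded differences inequality (McDiarmid, 1989) to each entry gives, for every $x>0$,
$$\Pr(|Q_n'-EQ_n'|>x)\le C\exp\Big\{-\frac{nx^2}{C(2\ell+1)^{2T}}\Big\}=o(n^{-1/2}).$$
Both error probabilities remain $o(1)$ after conditioning on exactly $n$ entrants. In the original trial, therefore, $Q_n$ is within $o_p(1)$ of a bounded deterministic sequence. This and (S9) imply (S10).

By (S5) and boundedness, $\Sigma_n-E\Sigma_n\to0$ in $L_1$. Inequality (S4) extends this to $f=\phi$, which proves d). ∎

### Proof of Theorem 2

**Part a).** We first bound the weights. For every possible block size $b$ and available arm $a$,
$$\frac{1/\alpha(a)-1}{b-1}\le1.$$
For the list's largest size $b^*$, the left side is at most $1/2$, because $b^*\alpha(a)\ge2$.

Let $\lambda^*$ be the probability of drawing size $b^*$. The probability that position $m$ lies in a block of that size is $\lambda^*$ times the expected number of block starts in $(m-b^*,m]$. There is always at least one such start. The bracket in (S2) is therefore at least $\lambda^*/2$.

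It follows that the $r_{ii't}$ are uniformly bounded, and that every pair of available arms has positive probability. The symmetric matrix with off-diagonal entries $1-\prod_tr_{ii't}$ and zero diagonal has at most $2T\bar b$ nonzero entries in each row. Its operator norm is thus bounded. By (S8), we may replace $\hat\phi_i$ in (3) by $\phi(R_i)$. By the same norm bound and (S4), it suffices to treat a bounded centered $f$ in place of $\phi$.

Fix a pair $i\ne i'$. Write $r^{(2t)}=r_{ii't}$, and $r^{(s)}=1$ for odd $s$. By (S2), weighting by $r^{(s)}$ turns the pair's conditional law at step $s$ into the product of its marginals. Hence
$$E\{r^{(s)}V_{i,s}V_{i',s}^\top\mid\mathcal G_{s-1}\}=V_{i,s-1}V_{i',s-1}^\top.\tag{S12}$$

We use the identity
$$1-\prod_tr_{ii't}=\sum_t(1-r_{ii't})\prod_{t'>t}r_{ii't'}.$$
Fix $t$, and for $s\ge2t$ define
$$U^{(s)}_{ii'}=(1-r_{ii't})\Big\{\prod_{2t<s'\le s}r^{(s')}\Big\}V_{i,s}V_{i',s}^\top.$$
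The contribution of $t$ to the correction in (3) is $n^{-1}\sum_{i\ne i'}U_{ii'}^{(2T+1)}$. By (S12),
$$E(U_{ii'}^{(s)}\mid\mathcal G_{s-1})=\begin{cases}U_{ii'}^{(s-1)},&s>2t,\\ E(D_{i,2t}D_{i',2t}^\top\mid\mathcal G_{2t-1}),&s=2t.\end{cases}$$

Only pairs with $\rho_{ii't}>0$ contribute. This set of pairs is $\mathcal G_{2t-1}$-measurable and contains each individual a bounded number of times. Apply Lemma 3 successively for $s=2T+1,\dots,2t$, and sum over $t$. By (S3), the correction equals $\Gamma_n+o_p(1)$. Thus $\hat\Sigma-\Sigma_n=o_p(1)$.

For the studentized statistic, every subsequence has a further subsequence on which $\Sigma_n\xrightarrow d\Sigma_\infty$. The nondegeneracy condition gives $u^\top\Sigma_\infty u>0$ almost surely. By Theorem 1 c), the statistic converges along it to
$$\frac{u^\top\Sigma_\infty^{1/2}\zeta}{(u^\top\Sigma_\infty u)^{1/2}},$$
which is standard normal.

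**Part b).** Under Assumption 3, Theorem 1 shows that every subsequential limit of $\sqrt n\,u^\top(\hat\vartheta-\vartheta)$ is a mixture of centered normal laws with variances at most $\kappa u^\top\Sigma u$. Since $\hat\Sigma_{\rm cl}\to\Sigma$ in probability, the first claim follows.

For the second claim, take bounded $f$ and a subsequential limit $(M,Q)$ of $(M_n,Q_n)$. Relations (S5) and (S9) and Theorem 1 b) do not use Assumption 3. They give $Q\preceq\kappa\Sigma$ and
$$Ee^{\lambda u^\top M-\lambda^2u^\top Qu/2}=1\qquad\text{for all real }\lambda.$$
Thus $Ee^{\lambda u^\top M}\le e^{\lambda^2\kappa u^\top\Sigma u/2}$. Chernoff's bound gives
$$\limsup_n\Pr(|u^\top M_n|\ge x)\le2\exp\Big(-\frac{x^2}{2\kappa u^\top\Sigma u}\Big),\qquad x>0.$$
By (S1) and continuity of the right side, this extends to $f=\phi$. Theorem 1 a) completes the proof. ∎

### Proof of Proposition 1

In this example $\vartheta=0$, $\nu=2-\tau$, and $g_t=0$ for every estimator. With $u=(1,-1)^\top$,
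$$u^\top\phi(R_i)=\frac2\nu\,I(T_i=2)\,a_{i,1}a_{i,2}.$$
So $u^\top\Sigma u=\sigma^2$, and the first claim follows from Theorem 1 a).

Condition on the entry times. Let $h$ be the number of individuals who do not re-enroll, reduced modulo $b$. The order of arrival is the same in both episodes. Each complete second-episode block therefore takes $b-h$ members from one first-episode block and $h$ from the next. Its number of ordered pairs sharing a first-episode block is
$$(b-h)(b-h-1)+h(h-1)=b(b-1)-2h(b-h).$$

For each such pair, $E(a_{i,1}a_{i,2}a_{i',1}a_{i',2})=(b-1)^{-2}$. For all other pairs of distinct individuals, this expectation is zero. The sums of $a_{i,1}a_{i,2}$ over complete second-episode blocks are thus centered and uncorrelated, each with variance $b\kappa_h$. They form a bounded, stationary, 1-dependent sequence, whose length is $n(1-\tau)/b+o_p(n)$.

The central limit theorem for stationary $m$-dependent sequences (Hoeffding and Robbins, 1948) gives the conditional limit $N(0,\kappa_h\sigma^2)$ for each $h$. If $\tau=0$, then $h=0$. If $0<\tau<1$, then $h$ is a Binomial$(n,\tau)$ variable reduced modulo $b$. It is asymptotically uniform, because $|1-\tau+\tau\omega|<1$ for every $b$th root of unity $\omega\ne1$. Theorem 1 a) now gives both limits.

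Finally, $\kappa_0\ne\kappa_1$, so the mixture has kurtosis greater than three and is not normal. ∎
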